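# Odd and even bids: the bid density and risk aversion in first-price auctions with a small bid increment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonparametric estimators for first-price auctions are built from the probability density function (PDF) of bids, although actual bids are multiples of a monetary unit. We ask whether this PDF is the limit of the equilibrium bid frequencies as the unit shrinks. With symmetric independent private values, a smooth positive PDF of valuations, smooth concave utility, no binding reserve price and random tie-breaking, it generally is not. In every symmetric equilibrium the frequencies alternate between even and odd bids, with a relative amplitude that we find in closed form. The amplitude vanishes only if the highest bid of the continuous model is asymptotically midway between two grid points. Away from that case, it identifies valuations and risk aversion in the limit, from auctions with a single number of bidders. On fine grids, and at quantiles where the markup is increasing, a quantile-based estimator of the PDF of valuations attains the rate of Guerre et al. (2000) with the utility function unknown. It is asymptotically normal when undersmoothed.

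*JEL classification:* C14, D44

*Keywords:* First-price auctions; Discrete bids; Risk aversion; Nonparametric identification; Quantiles

## 1. Introduction

Since Guerre et al. (2000), GPV hereafter, nonparametric work on first-price auctions has started from the CDF $G$ and the PDF $g$ of bids. The dependence on $g$ is most explicit in Marmer and Shneyerov (2012), MS hereafter. Building on Haile et al. (2003), they show that with $n$ risk-neutral bidders, the PDF $f$ of valuations at its $\tau$-th quantile $Q(\tau)$ satisfies

$$\frac1{f(Q(\tau))}=\frac n{n-1}\frac1g-\frac1{n-1}\frac{\tau g'}{g^3},\tag{1}$$

where $g$ and $g'$ are evaluated at the $\tau$-th quantile of bids. Thus $f$ is read from the way the frequency of a bid differs from that of its neighbors. Actual bids, however, are multiples of an increment $\Delta$, and bidders know this. Are the equilibrium frequencies of the bids $k\Delta$ close to $\Delta g(k\Delta)$ when $\Delta$ is small?

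In general they are not. Suppose that two risk-neutral bidders have valuations uniform on $[0,100]$, and that $50/\Delta$ is an even integer, as it is for whole cents. In the continuous model, bids are uniform on $[0,50]$. On the grid, the probability that a bid is an *odd* multiple of $\Delta$ tends to $2/3$.

To describe the general result in a simple case, let the bidders have a concave utility function $u$, and suppose that the markup of valuation over bid is increasing. Let $\bar b$ be the highest bid in the continuous model, and let $A(b)$ be the Arrow–Pratt coefficient $-u''/u'$ at the markup of a bidder who bids $b$. We show that the probability of the bid $b=k\Delta$ is approximately

$$\Delta g(b)\left\{1+(-1)^k\,a\!\left(\frac{\bar b}{\Delta}\right)G(b)^{2(n+1)/3}\,\frac{g(\bar b)^2}{g(b)^2}\exp\left(-\int_b^{\bar b}A\right)\right\},\tag{2}$$

where $a$ is a triangle wave with values in $[-1,1]$. The position of $\bar b$ within one increment therefore affects the whole histogram, however small the increment is. Theorem 1 also covers nonmonotone markups, for which every other bid can have negligible probability over an entire interval.

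Formula (2) contains $A$, which the continuous bid distribution does not reveal. For example, two bidders with $u(z)=\sqrt z$ and valuations uniform on $[0,75]$ also bid uniformly on $[0,50]$, but their share of odd bids tends to $5/8$. We show that, as long as $a(\bar b/\Delta)$ stays away from zero, the valuation distribution and the utility function are identified as $\Delta\to0$. We then extend (1) to an unknown utility function. The quantile approach is well suited to this: pseudo-values depend on risk aversion at all smaller markups, whereas $f(Q(\tau))$ depends on it only through the local coefficient $A$.

The closest earlier work on the game is by Chwe (1989), for uniform valuations, and Cai et al. (2010), for general distributions. They establish existence of an equilibrium with discrete bids and give conditions for its convergence to the continuous one; see also Athey (2001), and Filos-Ratsikas et al. (2026) on computation. Convergence of strategies determines the limiting CDF of bids but not the frequencies of individual bids. Rasooly and Gavidia-Calderon (2021) find a different discontinuity, nonexistence of symmetric pure equilibria, when valuations are also discrete. On the econometric side, Paarsch and Robert (2003) test equilibrium behavior with discrete bids, and Hickman et al. (2017) account for bid increments in electronic auctions. To our knowledge, the alternation in (2) has not been characterized before. Its mechanism is related to the parasitic solutions of two-step difference schemes (Dahlquist, 1956).

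With continuous bids, risk aversion is not identified from one bid distribution, even within the usual parametric families (Guerre et al., 2009; Campo et al., 2011). Identification has been obtained from exclusion restrictions such as exogenous variation in $n$ (Guerre et al., 2009; Zincenko, 2018), from parametric restrictions on both utility and a quantile (Campo et al., 2011), or from a second auction format (Lu and Perrigne, 2008). We use none of these. We rely instead on smoothness and on exact equilibrium play on a fine grid, a demanding assumption that we discuss in the conclusion.

Section 2 sets out the model. Section 3 describes the equilibrium frequencies, and Section 4 treats identification and estimation. Section 5 adds covariates, Section 6 gives examples, and Section 7 concludes. Proofs are in the Appendix.

## 2. Definitions

**Assumption 1.**

(a) There is a known number $n\ge2$ of bidders. Their private valuations are i.i.d. on $[0,\bar v]$, with quantile function $Q\in C^2[0,1]$, $Q(0)=0$ and $Q'>0$.

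(b) A winner with valuation $v$ and bid $b$ receives $u(v-b)$, and losers receive $u(0)=0$. The function $u$ is continuous and strictly increasing on $\mathbb R$, with $u'>0$ on $(0,\infty)$. The ratio $\lambda=u/u'$ extends to a $C^2$ function on $[0,\infty)$ with $\lambda(0)=0$ and $\lambda'\ge1$.

(c) The admissible bids are $b_k=k\Delta$, $k=0,1,\dots$, and ties are broken uniformly at random.

The condition $\lambda'\ge1$ is concavity of $u$ over gains. Risk neutrality and constant absolute or relative risk aversion are all covered. We call $(Q,u)$ a *structure*.

The symbols $q$, $G$ and $g$ always refer to the *continuous* model, in which any nonnegative bid is allowed. Its equilibrium bid quantile function $q$ is the solution of

$$\tau q'(\tau)=(n-1)\lambda\big(Q(\tau)-q(\tau)\big),\qquad 0<q<Q\ \text{ on }(0,1]\tag{3}$$

(Maskin and Riley, 1984; Guerre et al., 2009). Put $\bar b=q(1)$, $G=q^{-1}$ and $g=G'$. The markup is $m=Q-q$, and the inverse bidding strategy is $\xi=Q\circ G$. By (3),

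$$y(b)\equiv\frac{G(b)}{(n-1)g(b)}=\lambda(\xi(b)-b),\qquad \lambda'(\xi(b)-b)=1+A(b)y(b),\tag{4}$$

where $A(b)\ge0$ is the value of $-u''/u'$ at $\xi(b)-b$. The markup has a positive derivative exactly where $y'>0$, which is a condition on $G$ alone.

Define

$$\Gamma=\frac{2(n+1)}3\frac gG-2\frac{g'}g+A,\qquad S(b)=\exp\left(-\int_b^{\bar b}\Gamma\right),\qquad S^*(b)=\max_{[b,\bar b]}S.\tag{5}$$

Let $a(\cdot)$ equal $(-1)^{j+1}$ at each integer $j$ and be linear between consecutive integers. Its zeros are the half-integers. Write $a_\Delta=a(\bar b/\Delta)$ and

$$\rho(b)=\operatorname{sgn}(a_\Delta)\,\min\left\{|a_\Delta|,\frac1{S^*(b)}\right\}S(b).\tag{6}$$

Thus $|\rho|\le1$, and $\rho$ depends on $\Delta$ only through $a_\Delta$.

In a symmetric Bayesian Nash equilibrium of the discrete game, let $p_k$ be the probability that a given bidder bids $b_k$. The *parity* of a bid $b$ is $\sigma=(-1)^{b/\Delta}$. Throughout, $\varepsilon=\Delta\log(1/\Delta)$.

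## 3. Equilibrium bid frequencies

**Theorem 1.** *Under Assumption 1, a symmetric equilibrium exists. There are constants $C,\Delta_0>0$ such that, for all $\Delta\le\Delta_0$, every symmetric equilibrium satisfies*

$$\left|\frac{p_k}{\Delta g(b_k)}-1-(-1)^k\rho(b_k)\right|\le C\left(\frac1{k+1}+\varepsilon\right)\quad\text{for }0\le b_k\le\bar b,$$

*and $\sum_{b_k>\bar b}p_k\le C\Delta\varepsilon$. The constants depend only on $n$, a positive lower bound on $Q'$, and upper bounds on the $C^2$ norms of $Q$ on $[0,1]$ and of $\lambda$ on $[0,2\bar v]$.*

To interpret (6), rewrite $\Gamma$ as

$$\Gamma=2\frac{y'}y+\frac{2(n-2)}3\frac gG+A.\tag{7}$$

If the markup is increasing, then $\Gamma\ge0$, $S^*=1$ and $\rho=a_\Delta S$, which is (2). Otherwise $|a_\Delta|S$ may exceed one, and (2) would give negative probabilities. The factor $1/S^*$ describes how the equilibrium avoids this.

The source of the alternation is easiest to see with two risk-neutral bidders. Let $t_k=p_0+\dots+p_k$. Indifference between $b_k$ and $b_{k+1}$ reads

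$$\left(Q(t_k)-b_k-\frac\Delta2\right)\frac{t_{k+1}-t_{k-1}}{2\Delta}=\frac{t_{k+1}+2t_k+t_{k-1}}4 .$$

This is a centered-difference version of $(\xi-b)g=G$, and a centered difference does not see a term $(-1)^k$. Such a term, of size $\Delta$, is generally needed for $t_k$ to reach one exactly at a grid point. It is negligible in the CDF but of first order in $p_k$.

For a function $\psi$ on $[0,\infty)$, let $\|\psi\|_*$ be the sum of its supremum norm and its total variation.

**Corollary 1.** *Under the conditions of Theorem 1,*

$$\sum_{b_k\le\bar b}|p_k-\Delta g(b_k)|=\int_0^{\bar b}|\rho|g+O(\varepsilon).$$

*Moreover, an equilibrium bid $b$ with parity $\sigma$ satisfies*

$$\left|\mathbb E\,\psi(b)-\int_0^{\bar b}\psi g\right|+\left|\mathbb E\,\sigma\psi(b)-\int_0^{\bar b}\psi\rho g\right|\le C\varepsilon\|\psi\|_*.\tag{8}$$

The bid distribution therefore always converges weakly to $G$. It approaches the rounded version of $G$ in total variation if and only if $a_\Delta\to0$.

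## 4. Identification and estimation

By (8), ordinary averages of bids recover $g$, and averages weighted by parity recover a second function, $\chi=\rho g$. Suppose that $a_\Delta\neq0$ and that $y'(b)>0$ at an interior point $b$. Then $\Gamma>0$ near $b$ by (7), so $S^*$ is locally constant and $\rho'/\rho=\Gamma$. Hence

$$A=\frac{\chi'}\chi+\frac{g'}g-\frac{2(n+1)}3\frac gG.\tag{9}$$

Differentiating the first equation in (4) gives $\xi'=1+y'/(1+Ay)$. Writing $\varphi(\tau)=f(Q(\tau))$, we obtain

$$\frac1{\varphi(\tau)}=\frac{1+H}g,\qquad H=\frac{1-\tau g'/g^2}\Lambda,\qquad \Lambda=n-1+\frac{\tau A}g,\tag{10}$$

with all functions of $b$ evaluated at $q(\tau)$. For $A=0$ this is (1).

The identification result does not require a monotone markup.

**Theorem 2.** *Let $(Q,u)$ and $(\tilde Q,\tilde u)$ satisfy Assumption 1 with the same $n$. Let $p$ and $\tilde p$ be symmetric equilibrium bid distributions along a sequence $\Delta\to0$.*

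*(a) If $\liminf|a_\Delta|>0$ and $\sum_k|p_k-\tilde p_k|\to0$, then $\tilde Q=Q$, and $\tilde u$ is a positive multiple of $u$ on $[0,\max m]$.*

*(b) If $a_\Delta\to0$ and $\tilde G=G$, then $\sum_k|p_k-\tilde p_k|\to0$.*

We turn to estimation. The econometrician observes the bids $b_{il}$, and hence the parities $\sigma_{il}$, of bidders $i=1,\dots,n$ in independent auctions $l=1,\dots,L$. All the auctions have increment $\Delta=\Delta_L$, and the same symmetric equilibrium is played in each. Let $\hat q$ be the empirical quantile function of bids, and let

$$\hat g(b)=\frac1{nLh}\sum_{i,l}K\left(\frac{b-b_{il}}h\right),\qquad \hat\chi(b)=\frac1{nLh}\sum_{i,l}\sigma_{il}K\left(\frac{b-b_{il}}h\right).$$

Define $\hat A(\tau)$ and $\hat\varphi(\tau)$ from (9) and (10) by substituting $\hat g,\hat g',\hat\chi,\hat\chi'$, evaluated at $\hat q(\tau)$, and by replacing $G$ with $\tau$.

**Assumption 2.**

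(a) $Q$ and $\lambda$ are $C^{R+1}$ for an integer $R\ge1$, so that $f$ has $R$ continuous derivatives.

(b) $K\in C^3(\mathbb R)$ is supported on $[-1,1]$, integrates to one, and has vanishing moments of orders $1,\dots,R-1$.

(c) $h\to0$, $Lh^3/\log L\to\infty$, $\Delta\to0$ and $\varepsilon=O(h^{R+2})$.

(d) $\liminf|a_\Delta|>0$.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let $T\subset(0,1)$ be a compact interval with $y'>0$ on $q(T)$.*

*(a) We have*

$$\sup_{\tau\in T}\Big(|\hat\varphi(\tau)-\varphi(\tau)|+|\hat A(\tau)-A(q(\tau))|\Big)=O_p\left(\sqrt{\frac{\log L}{Lh^3}}+h^R\right).$$

*At a fixed $\tau$ the logarithm can be dropped. These bounds are uniform over structures with bounded $C^{R+1}$ norms for which $Q'$, $|a_\Delta|$ and $\min_{q(T)}y'$ are bounded away from zero.*

*(b) Suppose that $Lh^{2R+3}\to0$. For $\tau\in T$, both $(Lh^3/V_\varphi)^{1/2}(\hat\varphi-\varphi)$ and $(Lh^3/V_A)^{1/2}(\hat A-A)$ converge in distribution to $N(0,1)$, where $K_1=\int(K')^2$ and*

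$$V_\varphi=\frac{K_1\tau^2\varphi^4}{n\Lambda^2g^5}\Big\{(1+2H)^2+H^2(\rho^{-2}-1)\Big\},\qquad V_A=\frac{K_1}{ng}(3+\rho^{-2}).$$

*(c) Suppose that $y'>0$ on $(0,\bar b)$ and that a bound $M\ge\max Q'$ is known. Let $\hat Q(\tau)$ be the integral over $[0,\tau]$ of $1/\hat\varphi$ truncated to $[0,M]$, and let $\hat F$ be its generalized inverse. Then $\hat\varphi(\hat F(v))\to_p f(v)$ uniformly on compact subsets of $(0,\bar v)$.*

With $h\asymp(\log L/L)^{1/(2R+3)}$, part (a) gives the rate $(\log L/L)^{R/(2R+3)}$ that GPV obtained under known risk neutrality. This rate concerns the PDF at given quantiles. For the PDF at a given valuation we prove only consistency. The variances can be estimated by substitution, with $\hat\rho=\hat\chi/\hat g$, so part (b) yields confidence intervals and a test of risk neutrality.

On very fine grids, the pointwise rate cannot be improved even if bidders are known to be risk neutral.

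**Theorem 4.** *Fix $\tau\in(0,1)$, an integer $R\ge1$ and a small $\delta>0$. Let $\mathcal Q$ be the set of risk-neutral structures satisfying Assumption 1 with $\bar b=(n-1)/n$ and with $Q$ within $\delta$ of the identity in $C^{R+1}$. If $\Delta\to0$ and $L\varepsilon\to0$, then for some $c>0$ and any selection of symmetric equilibria,*

$$\liminf_{L\to\infty}\ \inf_{\tilde\varphi}\ \sup_{\mathcal Q}\ P\left(|\tilde\varphi-\varphi(\tau)|\ge cL^{-R/(2R+3)}\right)\ge\frac14,$$

*where the infimum is over all estimators.*

## 5. Auction-specific covariates

Suppose now that the structure depends on a covariate $x$ that the bidders observe. If $\bar b(x)$ is continuously distributed, then $a(\bar b(x)/\Delta)$ changes sign rapidly with $x$, and the alternation disappears from pooled histograms. It survives as a correlation between the parities of bids in the same auction.

**Theorem 5.** *Suppose that, conditional on $x$, Assumption 1 holds with bounds uniform in $x$, $y'(\cdot|x)>0$, and a symmetric equilibrium is played, all measurably in $x$. Suppose that $\bar b(x)$ has a Lebesgue density. Let $w$ be bounded and measurable, let $\|\psi_i\|_*<\infty$, and put $I_i(x)=\int\psi_i(b)S(b|x)g(b|x)\,db$. Then, as $\Delta\to0$,*

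$$\mathbb E[w(x_l)\sigma_{1l}\psi_1(b_{1l})]\to0,$$

$$\mathbb E[w(x_l)\sigma_{1l}\sigma_{2l}\psi_1(b_{1l})\psi_2(b_{2l})]\to\tfrac13\,\mathbb E[w(x_l)I_1(x_l)I_2(x_l)].$$

If the econometrician observes $x$, the second limit determines $I_1I_2$ almost everywhere. Taking first $\psi_1=\psi_2=1$, and then only $\psi_2=1$, determines $Sg$. Since (9) is unchanged when $\chi$ is rescaled, it holds with $Sg$ in place of $\chi$. Thus $A(\cdot|x)$ and $\varphi(\cdot|x)$ are identified from the limiting moments, with no condition like Assumption 2(d).

## 6. Examples

Let valuations be uniform on $[0,\bar v]$, and let $u(z)=z^\theta$ for $z\ge0$, with $0<\theta\le1$. Then $G$ is uniform, $\bar b=(n-1)\bar v/(n-1+\theta)$, and

$$S=G^\kappa,\qquad\kappa=\frac{2(n+1)}3+\frac{(n-1)(1-\theta)}\theta.$$

By (8), the probability of an even bid is $\frac12+\frac{a_\Delta}{2(\kappa+1)}+O(\varepsilon)$. This gives the shares $2/3$ and $5/8$ of odd bids in Section 1.

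The approximation is informative even on a coarse grid. Take $n=2$, $\theta=1$, $\bar v=10$ and $\Delta=1$. The indifference conditions of Section 3 are solved by

$$(t_0,\dots,t_4)=\left(\tfrac6{41},\tfrac6{19},\tfrac6{11},\tfrac23,1\right),$$

and no type gains by bidding 5 or more.

| Bid | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| Equilibrium probability | 0.146 | 0.169 | 0.230 | 0.121 | 0.333 | 0 |
| Formula (2) | 0.200 | 0.192 | 0.232 | 0.128 | 0.328 | 0 |

For a nonmonotone markup, take two risk-neutral bidders and $Q(\tau)=2\tau-0.9\tau^2$. Then $m(\tau)=\tau-0.6\tau^2$ and $S(q(\tau))=(m(\tau)/m(1))^2$, which decreases for $\tau>5/6$. If $\bar b/\Delta$ is an integer, then $|\rho|=1$ there. In the top sixth of the distribution, every other bid has probability $o(\Delta)$.

## 7. Concluding remarks

The bid PDF in the formulas of GPV and MS is the average of two equilibrium densities, $g(1+\rho)$ for even bids and $g(1-\rho)$ for odd bids. Kernel smoothing recovers the average, so on fine grids the usual estimators of $g$ and $g'$ remain valid. The difference between the two densities carries the information on risk aversion that the continuous model lacks.

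Two limitations should be kept in mind. First, our identification results are asymptotic in $\Delta$. A fixed grid supplies only finitely many probabilities. Second, neighboring bids give almost the same payoff, and we do not expect the alternation to survive even small optimization errors or a taste for round numbers. The results describe what the standard equilibrium model implies, and we make no claim that field data display the pattern.

## Appendix. Proofs

Through the proof of Corollary 1, $\Delta$ is small, and $c$, $C$, $O(\cdot)$ and $\asymp$ involve only the quantities listed in Theorem 1. For $b>\bar b$, the functions $G,g,y,\xi',\Gamma$ are read at $\bar b$, and $S$ is given by the integral in (5).

**Lemma A.1.** *The PDF $g$ is Lipschitz, $g\asymp1$ and $y(b)\asymp b$. With $\lambda'$ evaluated at $\xi(b)-b$,*

$$\Gamma=\frac1y\left(2\lambda'\xi'-\lambda'-\frac{n+1}{3(n-1)}\right).\tag{A.1}$$

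*Moreover, $|\Gamma|\le C/b$, $|\Gamma'|\le C/b^2$, and $S(b)\le CS(b')$ for $b\le b'$. The functions $S$ and $\rho$ are Lipschitz.*

*Proof.* By (3), $m'=Q'-\ell m/\tau$, where $\ell=(n-1)\lambda(m)/m\ge1$. Since $0<m\le C\tau$, we have $\ell=\ell_0+O(\tau)$ with $\ell_0=(n-1)\lambda'(0)$. Therefore

$$m(\tau)=\int_0^\tau Q'(s)\exp\left(-\int_s^\tau\frac{\ell(t)}t\,dt\right)ds=m_0\tau e^{O(\tau)},\qquad m_0=\frac{Q'(0)}{1+\ell_0}.$$

It follows that $q'=\ell m/\tau=\ell_0m_0e^{O(\tau)}$ and $m'=m_0+O(\tau)$. Differentiating (3) gives $\tau q''=(n-1)\lambda'(m)m'-q'=O(\tau)$. This proves the claims on $g$ and $y$.

Identity (A.1) follows from (7), using $y'=\lambda'(\xi'-1)$, $A=(\lambda'-1)/y$ and $g/G=1/((n-1)y)$. The bracket in (A.1) and $y$ have bounded derivatives, which gives the bounds on $\Gamma$ and $\Gamma'$. By (5) and $A\ge0$, we have $\Gamma\ge-C$ and $S(b)\le Cb^2$. The first inequality gives $S(b)\le CS(b')$, and the second gives $|S'|=|\Gamma|S\le C$. Since $S^*\ge1$, $\rho$ is also Lipschitz. $\square$

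Fix a symmetric equilibrium, with $t_k=p_0+\dots+p_k$ and $t_{-1}=0$. The bid $b_k$ wins with probability

$$W_k=\int_0^1(t_{k-1}+sp_k)^{n-1}ds.$$

Call $k$ *used* if $p_k>0$, and in that case call $[t_{k-1},t_k]$ its *cell*. Let $\bar k$ be the largest used index. "Type $\tau$" means valuation $Q(\tau)$.

**Lemma A.2.** *A symmetric equilibrium exists. In any such equilibrium, a used bid $b_k$ is optimal for every type in its cell, and $Q(t_k)-b_k\asymp t_k$. Furthermore, $p_k\le C\Delta$ for all $k$, and $t_{k-1}\asymp t_k\asymp k\Delta$ for $1\le k\le\bar k$.*

*Proof.* Bids above $\bar v$ are never used and are never better than zero. The winning probabilities of the remaining bids are continuous in $p$. The set of bid distributions generated by best replies to $p$ is thus nonempty and convex and has a closed graph. Kakutani's theorem gives existence.

Index $0$ is used, since otherwise valuations in $(0,\Delta)$ would have negative payoffs. Hence all positive types have positive payoffs. For $b<b'<v$, the ratio $u(v-b')/u(v-b)$ is strictly increasing in $v$, because $\lambda$ is strictly increasing. Best replies are therefore monotone, and by continuity $b_k$ is optimal on its closed cell.

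Let $k$ be used and put $X=Q(t_k)-b_k\le Ct_k$. Type $t_k/2$ lies in some cell $j$, with $b_j\le Q(t_k/2)$ and $W_j\ge t_j^{n-1}/n$. Type $t_k$ does not gain by bidding $b_j$, so

$$u(X)\,t_k^{n-1}\ge u\big(Q(t_k)-Q(t_k/2)\big)(t_k/2)^{n-1}/n.$$

Since $(\log u)'(z)=1/\lambda(z)\ge c/z$, this implies $X\ge ct_k$.

If $X>\Delta$, comparison with the bid $b_{k+1}$ and concavity give

$$1-\frac{p_k}{2t_k}\ge\frac{W_k}{t_k^{n-1}}\ge\frac{W_k}{W_{k+1}}\ge\frac{u(X-\Delta)}{u(X)}\ge1-\frac\Delta X.$$

Thus $p_k\le2\Delta t_k/X\le C\Delta$. The same bound is trivial if $X\le\Delta$. Summing gives $t_k\le C(k+1)\Delta$. Finally, if $j$ is the first used index with $j\ge k\ge1$, then $Q(t_{k-1})=Q(t_{j-1})>b_j\ge k\Delta$. $\square$

Fix a large constant $k_0$ and let $\tau_0=t_{k_0-1}\asymp\Delta$. On the cell of a used index $k\ge k_0$, put

$$X(\tau)=Q(\tau)-b_k\asymp\tau,\qquad\eta(\tau)=\log(\tau^{n-1}/W_k)=O(\Delta/\tau).$$

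Define $z(\tau)$ and $\beta(\tau)=Q(\tau)-z(\tau)$ by

$$u(z(\tau))\,\tau^{n-1}=u(X(\tau))\,W_k.\tag{A.2}$$

For large $k_0$, the solution exists and lies in $[X/2,2X]$. Thus $\beta(\tau)$ is the price at which winning with probability $\tau^{n-1}$ would give type $\tau$ its equilibrium payoff. That payoff is continuous in $\tau$, so $\beta$ is continuous on $[\tau_0,1]$.

The inverse of $\log u$ has first three derivatives $\lambda$, $\lambda\lambda'$ and $\lambda(\lambda\lambda')'$. Taylor's theorem therefore gives

$$\beta-b_k=X-z=\lambda(X)\eta-\tfrac12\lambda(X)\lambda'(X)\eta^2+O(\tau|\eta|^3).\tag{A.3}$$

In particular, $\beta-b_k=O(\Delta)$ on the cell.

**Lemma A.3.** *$|\beta-q|\le C\Delta$ on $[\tau_0,1]$, and $|\beta(1)-\bar b|\le C\Delta\varepsilon$.*

*Proof.* Differentiating (A.2) inside a cell gives $z'=Q'-(n-1)\lambda(z)/\tau+r$, where by (A.3)

$$r=Q'\left(\frac{\lambda(z)}{\lambda(X)}-1\right)=-Q'\lambda'(X)\left(\frac{\tau^{n-1}}{W_k}-1\right)+O\left(\frac{\Delta^2}{\tau^2}\right).\tag{A.4}$$

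The difference $D=z-m=q-\beta$ thus solves $D'=-JD+r$ for a function $J$ with $1/\tau\le J\le C/\tau$. With $\Phi(s,\tau)=\exp(-\int_s^\tau J)\le s/\tau$,

$$D(\tau)=\Phi(\tau_0,\tau)D(\tau_0)+\int_{\tau_0}^\tau\Phi(s,\tau)r(s)\,ds.$$

The bounds $|D(\tau_0)|\le C\Delta$ and $|r(s)|\le C\Delta/s$ prove the first claim.

At $\tau=1$, the first term is $O(\Delta^2)$. The function $\Phi(\cdot,1)$ has a bounded derivative, so $\Phi(\cdot,1)Q'\lambda'(X)$ varies by $O(\Delta)$ over a cell. The factor $s^{n-1}/W_k-1$ in (A.4) is $O(\Delta/t_k)$ and integrates to zero over cell $k$. This cell therefore contributes $O(p_k\Delta^2/t_k)=O(\Delta^2/k)$ to the integral. Summing over $k\le C/\Delta$ completes the proof. $\square$

Put $\alpha_k=(\beta(t_k)-b_k)/\Delta$ and $\gamma_k=\Delta\Gamma(b_k)$. By Lemma A.1, $\gamma_k=O(1/k)$ and $\gamma_k-\gamma_{k-1}=O(k^{-2})$.

**Lemma A.4.** *There is a constant $k_1$ such that, for $k_1\le k\le\bar k$, we have $-C/k\le\alpha_k\le1$, the index $k$ is used if and only if $\alpha_k>0$, and*

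$$\alpha_{k-1}=1-|\alpha_k|+\gamma_k\alpha_k^2+O(k^{-2}),\tag{A.5}$$

$$p_k=2\Delta g(b_k)\big(|\alpha_k|+O(1/k)\big).\tag{A.6}$$

*Proof.* Type $t_k$ can bid $b_{k+1}$ and win with probability at least $t_k^{n-1}$. Hence $\beta(t_k)\le b_{k+1}$, that is, $\alpha_k\le1$. If $k$ is used, then $W_k<t_k^{n-1}$, so $\alpha_k>0$. If $k$ is unused, then $t_k=t_{k-1}$, so $\alpha_k=\alpha_{k-1}-1\le0$.

Let $k$ be used. Write its cell as $[\mu-d,\mu+d]$, where $d/\mu=O(1/k)$. Then

$$W_k=\mu^{n-1}\left(1+\frac{(n-1)(n-2)}6\frac{d^2}{\mu^2}+O(k^{-4})\right),$$

and hence

$$\eta(\mu\pm d)=\pm(n-1)\frac d\mu-\frac{n^2-1}6\frac{d^2}{\mu^2}+O(k^{-3}).$$

In the next two displays, $\lambda$ and $\lambda'$ without an argument are evaluated at $X(\mu)$, and $Q'$ at $\mu$. We have

$$\lambda(X(\mu\pm d))=\lambda\pm\lambda'Q'd+O(d^2),\qquad\lambda'(X(\mu\pm d))=\lambda'+O(d).$$

Substitute these into (A.3), and put $w=(n-1)\lambda d/\mu=O(\Delta)$. This gives

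$$\beta(\mu\pm d)-b_k=\pm w+\frac{w^2}{2\lambda}\left(2\lambda'Q'\frac dw-\lambda'-\frac{n+1}{3(n-1)}\right)+O\left(\frac\Delta{k^2}\right).$$

By (A.3) and Lemma A.3, $\mu=G(b_k)+O(\Delta)$ and $X(\mu)=m(\mu)+O(\Delta)$. Up to factors $1+O(1/k)$, we may thus replace $\lambda$ by $y(b_k)$, $d/w$ by $g(b_k)$, $Q'd/w$ by $\xi'(b_k)$, and $\lambda'$ by its value in (A.1). By (A.1), the two equations become

$$\Delta\alpha_k=w+\tfrac12\Gamma(b_k)w^2+O(\Delta/k^2),$$

$$\Delta(\alpha_{k-1}-1)=-w+\tfrac12\Gamma(b_k)w^2+O(\Delta/k^2).$$

The first gives $w=\Delta(\alpha_k+O(1/k))$, and hence (A.6), since $p_k=2d$. Their sum gives (A.5).

Now suppose that $k+1$ is used and $k$ is not. By (A.5) at $k+1$, $\alpha_k\ge-C/k$. For $k_1$ large, $\alpha_{k-1}=1+\alpha_k>0$, so $k-1$ is used. Downward induction from $\bar k$ shows that every unused index $k\ge k_1$ is of this kind. For such an index, (A.5) and (A.6) hold because $\alpha_{k-1}=1-|\alpha_k|$, $|\alpha_k|\le C/k$ and $p_k=0$. $\square$

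**Proof of Theorem 1.** For bounded $k$, the claim follows from $p_k\le C\Delta$, so we take $k$ larger than a suitable constant. Put $\zeta_k=2|\alpha_k|-1\in[-1,1]$. By (A.6), we must show that

$$\zeta_k=(-1)^k\rho(b_k)+O(1/k+\varepsilon).\tag{A.7}$$

*Step 1: the highest bid.* We have $0<\alpha_{\bar k}\le1$, and Lemma A.3 gives

$$\bar k+\alpha_{\bar k}=\beta(1)/\Delta=\bar b/\Delta+O(\varepsilon).\tag{A.8}$$

Since $a(\cdot)$ is Lipschitz, $\zeta_{\bar k}=(-1)^{\bar k}a(\bar k+\alpha_{\bar k})=(-1)^{\bar k}a_\Delta+O(\varepsilon)$.

*Step 2: a reflected recursion.* Let $e_k=|\alpha_k|-\alpha_k$. It is nonnegative, is $O(1/k)$, and vanishes if $k$ is used. Apply (A.5) twice, and use $\alpha_k^2-(1-|\alpha_k|)^2=\zeta_k$. This gives

$$\zeta_{k-2}=(1-2\gamma_k)\zeta_k+\pi_k+O(k^{-2}),\qquad\pi_k=2(e_{k-2}-e_{k-1}).$$

If $\pi_k>0$, then $k-2$ is unused and $\zeta_{k-2}=-1+O(1/k)$. If $\pi_k<0$, then $k-1$ is unused and $\zeta_{k-2}=1+O(1/k)$. Call a step with $\pi_k\ne0$ a *reflection*. At a reflection, $|\zeta_{k-2}|\ge1-C/k$, and $\pi_k$ and $\zeta_{k-2}$ have opposite signs.

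Write $S_j=S(b_j)$ and $\nu_j=\zeta_j/S_j$. Since $S_{j-2}/S_j=1-2\gamma_j+O(j^{-2})$,

$$\nu_{j-2}=\nu_j+\frac{\pi_j}{S_{j-2}}+\frac{O(j^{-2})}{S_{j-2}}.\tag{A.9}$$

*Step 3: solving the recursion.* Fix $k$ with the parity of $\bar k$. In this step, all indices lie in $[k,\bar k]$ and have that parity. By Lemma A.1, $1/S_j\le C/S_k$. We can therefore choose $\omega=C'/(kS_k)$, with $C'$ a constant, so that:

- the absolute values of the remainders in (A.9) sum to at most $\omega$;
- each $|\pi_j|/S_{j-2}$ is at most $\omega$;
- $|\nu_j|\ge1/S_j-\omega$ whenever $j$ is reached by a reflection.

Let $N=\min\{|\nu_{\bar k}|,\ \min_j1/S_j\}$. Reflections push toward zero, so $|\nu_k|\le|\nu_j|+\omega$ for every $j$. Since $|\nu_j|\le1/S_j$, we get $|\nu_k|\le N+\omega$.

Conversely, take any index $i$. If no reflection occurs between $\bar k$ and $i$, then $|\nu_i|\ge|\nu_{\bar k}|-\omega$. Otherwise, let $j\ge i$ be the index reached by the latest reflection. Then $|\nu_i|\ge|\nu_j|-\omega\ge1/S_j-2\omega$. In both cases, $|\nu_i|\ge N-2\omega$.

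Each step of (A.9) has size at most $2\omega$. If $N>3\omega$, the sign of $\nu_i$ therefore never changes. If $N\le3\omega$, both $\nu_k$ and $N$ are $O(\omega)$. In either case $\nu_k=\operatorname{sgn}(\nu_{\bar k})N+O(\omega)$, so

$$\zeta_k=\operatorname{sgn}(\nu_{\bar k})\,N\,S_k+O(1/k).$$

Since $S$ is Lipschitz, $S_{\bar k}=1+O(\Delta)$ and $\max_jS_j=S^*(b_k\wedge\bar b)+O(\Delta)$. With Step 1, this proves (A.7), where $\rho$ is read at $\bar b$ if $b_k>\bar b$. The other parity follows from $\zeta_{k-1}=-\zeta_k+O(1/k)$ and the Lipschitz property of $\rho$.

*Step 4: the endpoint.* By (A.8), only $\bar k$ can be a used index above $\bar b/\Delta$. In that case $\alpha_{\bar k}=O(\varepsilon)$, and (A.6) gives $p_{\bar k}=O(\Delta\varepsilon)$. If instead $\bar k<k\le\bar b/\Delta$, then $\bar b/\Delta=k+O(\varepsilon)$. Hence $1+(-1)^k\rho(b_k)=O(\varepsilon)$, in agreement with $p_k=0$. $\square$

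**Proof of Corollary 1.** Let $p_k^*=\Delta g(b_k)(1+(-1)^k\rho(b_k))$ for $b_k\le\bar b$, and $p_k^*=0$ otherwise. Summing the bounds of Theorem 1 gives

$$\sum_k|p_k-p_k^*|\le C\varepsilon.\tag{A.10}$$

For any $\phi$ of bounded variation on $[0,\bar b]$, both $\Delta\sum_k\phi(b_k)-\int\phi$ and $\Delta\sum_k(-1)^k\phi(b_k)$ are $O(\Delta\|\phi\|_*)$. Apply this to $|\rho|g$, $\psi g$ and $\psi\rho g$. $\square$

**Proof of Theorem 2.** Part (b) follows from (A.10), since $|\rho|,|\tilde\rho|\le C|a_\Delta|$.

For (a), (8) gives $\tilde g=g$, so the two structures share $\bar b$, $y$ and $a_\Delta$. Pass to a subsequence on which $a_\Delta$ has a nonzero limit. By (8) again, the two functions (6) formed with this limit coincide. By (9), $\tilde A(b)=A(b)$ at every interior point with $y'(b)>0$. By (4), $\lambda^{-1}$ and $\tilde\lambda^{-1}$ then have the same derivative at $y(b)$.

These values $y(b)$ are dense in $[0,\max y]$. Indeed, $y$ starts at zero and crosses each subinterval upward, so the mean value theorem applies. By continuity and $\lambda(0)=\tilde\lambda(0)=0$, we get $\lambda^{-1}=\tilde\lambda^{-1}$ on $[0,\max y]$. Hence $\xi(b)=b+\lambda^{-1}(y(b))$ is common to the two structures, and so is $Q=\xi\circ q$. Integrating $(\log u)'=1/\lambda$ gives the claim on $u$. $\square$

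**Proof of Theorem 3.** (a) By (3) and Assumption 2(a), $q$ is $C^{R+2}$ on $(0,1]$, so $g$ and $S$ are $C^{R+1}$ on $(0,\bar b]$. On a neighborhood of $q(T)$, $\rho$ is a constant multiple of $S$, and the multiple is bounded away from zero in absolute value. Thus $g$ and $\chi$ have bounded $C^{R+1}$ norms there, and $g$, $|\chi|$, $\Lambda$ and $1+H$ are bounded away from zero.

For $j=0,1,2$, apply (8) to $\psi=h^{-j-1}K^{(j)}((b-\cdot)/h)$. The means of $\hat g^{(j)}$ and $\hat\chi^{(j)}$ differ from the usual kernel convolutions by $O(\varepsilon/h^{j+1})$. Near $q(T)$, the biases are therefore $O(h^R)$ for $j=0,1$, and the means are $O(1)$ for $j=2$.

Since $p_k\le C\Delta$, an interval of length $2h$ has probability $O(h)$. The variances are thus $O(1/(Lh^{2j+1}))$. Bernstein's inequality on a grid of polynomial size, with the Lipschitz property of $K^{(j)}$, bounds the uniform deviations from the means by $O_p((\log L/(Lh^{2j+1}))^{1/2})$.

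By (8) for indicators and the Dvoretzky–Kiefer–Wolfowitz inequality, $\sup_T|\hat q-q|=O_p(L^{-1/2}+\varepsilon)$. By the bounds just obtained, evaluating $\hat g,\hat\chi,\hat g',\hat\chi'$ at $\hat q$ rather than $q$ changes them by

$$O_p\left(\Big(1+\sqrt{\log L/(Lh^5)}\Big)(L^{-1/2}+\varepsilon)\right)=o_p\big((Lh^3)^{-1/2}+h^R\big).$$

Formulas (9) and (10) are smooth in these four arguments, which proves both rates. All the constants depend only on the stated bounds.

(b) Along subsequences, we may assume that $a_\Delta$ converges. The biases, the errors in $\hat g$ and $\hat\chi$, and the effect of $\hat q$ are all $o_p((Lh^3)^{-1/2})$. Apply (8) to $h^{-1}K'((b-\cdot)/h)^2$ at $b=q(\tau)$. The covariance matrix of $(Lh^3)^{1/2}(\hat g',\hat\chi')$ is then

$$\frac{K_1g}n\begin{pmatrix}1&\rho\\\rho&1\end{pmatrix}+o(1).$$

The normalized summands are $O((Lh)^{-1/2})$, so Lindeberg's theorem applies. Put

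$$Z_1=\frac{\hat g'-g'}g,\qquad Z_2=\frac{\hat\chi'-\chi'}\chi-Z_1.$$

After scaling by $(Lh^3)^{1/2}$, these are asymptotically independent and normal, with variances $K_1/(ng)$ and $(\rho^{-2}-1)K_1/(ng)$. Linearizing (9) and (10) gives, up to $o_p((Lh^3)^{-1/2})$,

$$\hat A-A=2Z_1+Z_2,\qquad\hat\varphi-\varphi=\frac{\tau\varphi^2}{\Lambda g^2}\big((1+2H)Z_1+HZ_2\big).$$

The stated variances follow. They are bounded away from zero because $H>0$.

(c) Part (a) applies to every compact subinterval of $(0,1)$, and the truncated integrand is bounded. Hence $\sup_{[0,1]}|\hat Q-Q|\to_p0$. Since $Q'\ge c$, $\hat F$ is uniformly consistent for $Q^{-1}$ on compact subsets of $(0,\bar v)$. Apply (a) again, with the continuity of $\varphi$. $\square$

**Proof of Theorem 4.** We use Le Cam's two-point method (Tsybakov, 2009, Chapter 2), with a perturbation of the kind used by GPV. Let $h=L^{-1/(2R+3)}$, and let $\phi$ be smooth and compactly supported with $\phi''(0)=1$. For a small $\delta'>0$, set

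$$q_0(t)=\frac{n-1}nt,\qquad q_1(t)=q_0(t)+\delta'h^{R+2}\phi\left(\frac{t-\tau}h\right),\qquad Q_i=q_i+\frac{tq_i'}{n-1}.$$

For large $L$, both structures lie in $\mathcal Q$ and have increasing markups. Since $Q_1'(\tau)-1=\delta'h^R(\tau/(n-1)+o(1))$, their values of $\varphi(\tau)$ differ by at least $c\delta'h^R$.

In both structures $\rho=a_\Delta G^{2(n+1)/3}g(\bar b)^2/g^2$, with the same $a_\Delta$ and $g(\bar b)$. The two pairs $(g,\rho)$ agree outside an interval of length $O(h)$. On that interval they differ by $O(\delta'h^{R+1})$, and $|\rho|$ is bounded away from one. The squared Hellinger distance between the two sequences $p^*$ is thus at most $C\delta'^2h^{2R+3}=C\delta'^2/L$.

By (A.10), $\sum_k(\sqrt{p_k}-\sqrt{p_k^*})^2\le C\varepsilon=o(1/L)$ in each structure. The squared Hellinger distance between the two laws of the $nL$ bids is therefore at most $C\delta'^2+o(1)$. For small $\delta'$, their total variation distance is eventually at most $1/2$. Every test between them then errs with probability at least $1/4$ under one of the two, which proves the claim. $\square$

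**Proof of Theorem 5.** Given $x$, bids are independent and $\rho=a(\bar b(x)/\Delta)S(\cdot|x)$. By (8), the two expectations equal

$$\mathbb E\big[wI_1\,a(\bar b(x_l)/\Delta)\big]+O(\varepsilon)\quad\text{and}\quad\mathbb E\big[wI_1I_2\,a(\bar b(x_l)/\Delta)^2\big]+O(\varepsilon).$$

Conditioning on $\bar b(x_l)=t$ turns each into the integral of a fixed integrable function of $t$ against $a(t/\Delta)$ or $a(t/\Delta)^2$. By the Riemann–Lebesgue lemma for periodic functions, these factors can be replaced in the limit by their means over a period, which are $0$ and $1/3$. $\square$
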